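# The Cost of Depth in Learning with Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden layers of a randomly initialized network define a feature map that approximates a compositional kernel. We determine, up to logarithmic factors, how the width of a fully connected ReLU network must scale with its depth $L$ for this approximation to hold at regularization level $\lambda$. A width of order $L+1/\lambda$ suffices for every input distribution on the sphere, in every dimension, and both terms are necessary. For these networks this answers a question of Daniely, Frostig and Singer, whose bound is of order $L^2/\lambda^2$. If the features are normalized, width $L+1/(L\lambda)$ suffices, and the second term is again sharp. As a consequence, stochastic gradient descent on normalized features attains the minimax rate $1/(L\sqrt n)$ with $\widetilde O(\sqrt n)$ neurons per layer, at every depth $L\le\sqrt n$. Without normalization, width $L\sqrt n$ is necessary and, up to logarithms, sufficient.

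## 1 Introduction

Much of the theory of deep networks is developed at infinite width, where a network reduces to a kernel. To use this theory one needs to know how many neurons it takes to reproduce the statistical behavior of the limit. With one hidden layer the neurons are independent random features [18], and about $\sqrt n$ bounded features are enough for optimal learning from $n$ examples [19, 5].

With several layers, the sampling error of each layer passes through all the later nonlinearities. Daniely, Frostig and Singer [9] proved that the last hidden layer of a random ReLU network of depth $L$ approximates the unit ball of the limiting function space to accuracy $\epsilon$ when the width is of order $L^2/\epsilon^4$. They left open whether this can be improved or is optimal.

We show that for fully connected networks the answer is $L+1/\epsilon^2$, up to logarithms. Depth and accuracy thus contribute additively. The term $1/\epsilon^2$ is forced by fluctuations in the length of the feature vector. Once this length is normalized, the term drops to $1/(L\epsilon^2)$. The function space also shrinks with depth, and the two effects balance: the width sufficient for minimax learning is the same at all depths up to $\sqrt n$.

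Section 2 describes the features, the estimator and earlier work. Section 3 states the results and outlines the argument. The proofs are in the appendix.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp,O(\cdot)$ hide only such constants. The symbol $\widetilde O$ also hides logarithms. We write $t_+=\max(t,0)$, $|\cdot|$ for the Euclidean norm, $\preceq$ for the semidefinite order and $\odot$ for the entrywise product. Scalar functions act on matrices entrywise.

## 2 Learning with Deep Random Features

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb S^{d-1}\times\mathbb R$. Let $\rho_X$ be the law of $x$ and $f_*(x)=\mathbb E[y\mid x]$. The excess squared risk of a function $f$ is $\|f-f_*\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

Let $W_1\in\mathbb R^{M\times d}$ and $W_2,\dots,W_L\in\mathbb R^{M\times M}$ have independent standard Gaussian entries, and set
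$$\phi_0(x)=x,\qquad \phi_\ell(x)=\sqrt{2/M}\,\big(W_\ell\phi_{\ell-1}(x)\big)_+ .$$
The *plain* features are $\phi=\phi_L$. The *normalized* features are $\phi=\phi_L/|\phi_L|$, with $0/0=0$. By homogeneity, normalizing the last layer is equivalent to normalizing every layer.

Predictors have the form $f_\theta=\langle\theta,\phi(\cdot)\rangle$. We split the data into $T$ batches of size $B$, so that $n=BT$, and compute
$$\theta_1=0,\qquad \theta_{t+1}=\theta_t-\frac\gamma B\sum_{i=B(t-1)+1}^{Bt}\big(f_{\theta_t}(x_i)-y_i\big)\phi(x_i),\qquad \widehat f=\frac1T\sum_{t=1}^Tf_{\theta_t}.\tag{1}$$
When (1) is run on plain features, we replace $\phi(x)$ by zero if $|\phi(x)|^2>2$. This *clipping* keeps the iteration stable.

### 2.1 From deep networks to compositional kernels

For standard Gaussian variables $g,g'$ with correlation $r$, let
$$\kappa(r)=2\,\mathbb E[g_+g'_+]=\frac{\sqrt{1-r^2}+(\pi-\arccos r)\,r}{\pi},$$
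and let $h_m$ be the $m$-fold composition of $\kappa$, with $h_0(r)=r$. As $M\to\infty$, the kernel $k_M(x,x')=\langle\phi(x),\phi(x')\rangle$ of either feature map converges to $k(x,x')=h_L(\langle x,x'\rangle)$ [7, 9].

We denote by $\mathcal H$ the reproducing kernel Hilbert space (RKHS) of $k$. The integral operators of $k$ and $k_M$ on $L^2(\rho_X)$ are $\mathcal L$ and $\mathcal L_M$. Our width requirements are expressed through
$$\mathsf M(\lambda)=\begin{cases}L+1/\lambda&\text{for plain features},\\ L+1/(L\lambda)&\text{for normalized features}.\end{cases}$$

### 2.2 Related approaches

For independent bounded features, $\mathcal L_M+\lambda I$ approximates $\mathcal L+\lambda I$ in relative error once $M$ is of order $1/\lambda$, up to logarithms [1, 2, 19]. This leads to optimal rates for ridge regression [19] and for stochastic gradients [5]. As in [5], we control the bias of the gradient iteration through the population ridge problem with $\lambda=1/(\gamma T)$.

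For deep networks, the guarantees in [9, 8] rest on concentration of individual kernel entries. Buchanan, Gilboa and Wright [4] obtain such concentration at width linear in depth, using martingales over the layers and the contraction of angles. We use both ideas. Entrywise errors decay like $M^{-1/2}$, so making them smaller than $\lambda$ takes width quadratic in $1/\lambda$. The role of the ratio $L/M$ in the fluctuations of ReLU networks is studied in [14].

Other results concern limiting spectra for nearly orthogonal inputs [11], smallest eigenvalues under distributional assumptions [17], and spectral approximation of the two-layer tangent kernel [13]. Minimax rates for training all layers of a deep ReLU network are obtained in [21], in the tangent kernel regime and at width polynomial in $L$, $n$ and $d$. The function spaces of deep ReLU kernels are described at fixed depth in [3, 6]. Our Lemma 1 uses singularity analysis, as [6] does, but needs estimates that are uniform in depth.

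## 3 Main Results

We begin with learning bounds, then state the approximation theorem behind them, and finally give lower bounds.

### 3.1 Worst case results

**Assumption 1.** There is $\sigma\ge0$ such that $\operatorname{Var}(y\mid x)\le\sigma^2$ almost surely.

**Assumption 2.** The regression function $f_*$ belongs to $\mathcal H$.

Nothing is assumed about $\rho_X$ or $d$. Expectations below are over both the data and the network.

**Theorem 1.** *Let $\gamma\le1/2$ and $\lambda=1/(\gamma T)\le1$. Under Assumptions 1 and 2, if $M\ge C\,\mathsf M(\lambda)\log^3(2M)$, then*
$$\mathbb E\|\widehat f-f_*\|_\rho^2\lesssim\frac{\|f_*\|_{\mathcal H}^2}{\gamma T}+\frac{\sigma^2}{n}\Big(1+\frac{\gamma T}{L^2}\Big).$$

Taking $\gamma T\asymp L\sqrt n$ gives the following rate.

**Corollary 1.** *Let $L\le\sqrt n$. In Theorem 1, choose either*

1. *$B=1$, $\gamma\asymp L/\sqrt n$ and $T=n$, or*
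2. *$B\asymp\sqrt n/L$, $\gamma\asymp1$ and $T\asymp L\sqrt n$.*

*Then width $\widetilde O(\sqrt n)$ for normalized features, or $\widetilde O(L\sqrt n)$ for plain features, guarantees*
$$\mathbb E\|\widehat f-f_*\|_\rho^2\lesssim\frac{\|f_*\|_{\mathcal H}^2+\sigma^2}{L\sqrt n}.$$

Theorem 4 shows that this rate is minimax optimal in both $n$ and $L$, and that plain features cannot reach it with width $o(L\sqrt n)$. For comparison, approximation at this accuracy through the bound of [9] takes width of order $L^4n$.

### 3.2 Refined analysis and spectral approximation

Faster rates follow from the effective dimension $\mathcal N(\lambda)=\operatorname{Tr}\big(\mathcal L(\mathcal L+\lambda I)^{-1}\big)$.

**Theorem 2.** *Under the conditions of Theorem 1,*
$$\mathbb E\|\widehat f-f_*\|_\rho^2\lesssim\lambda\|f_*\|_{\mathcal H}^2+\frac{\sigma^2(1+\mathcal N(\lambda))}{n}.$$

For example, if $\mathcal N(\lambda)\lesssim\lambda^{-\alpha}$ with $\alpha\in(0,1]$, the choice $\lambda\asymp n^{-1/(1+\alpha)}$ gives the rate $n^{-1/(1+\alpha)}$. Both learning theorems rest on the next statement, which is our main result.

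**Theorem 3.** *Let $\lambda,\varepsilon,\delta\in(0,1]$ and let $\rho_X$ be any distribution on $\mathbb S^{d-1}$. If*
$$M\ge C\,\varepsilon^{-2}\,\mathsf M(\lambda)\log^3(2M/\delta),$$
*then with probability at least $1-\delta$*
$$(1-\varepsilon)(\mathcal L+\lambda I)\preceq\mathcal L_M+\lambda I\preceq(1+\varepsilon)(\mathcal L+\lambda I).$$
*For plain features, this holds with or without clipping.*

Kernel matrices are covered by taking $\rho_X$ uniform on a finite set. The theorem also gives the approximation property defined in [9].

**Corollary 2.** *Consider plain features, a $G$-Lipschitz loss and any data distribution. Let $0<\epsilon\le GR$ and*
$$M\ge C\big(L+G^2R^2/\epsilon^2\big)\log^3(2M/\delta).$$
*With probability at least $1-\delta$, for every $f$ with $\|f\|_{\mathcal H}\le R$ there is $\theta$ with $|\theta|\le\sqrt2R$ such that the risk of $f_\theta$ exceeds that of $f$ by at most $\epsilon$. The same holds with the two function classes exchanged.*

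The corresponding theorem in [9] requires $\epsilon\lesssim1/L$ and width $L^2G^4R^4/\epsilon^4$, times a logarithm of the size of the support of the distribution. It also covers architectures that are not fully connected, which we do not treat.

### 3.3 Lower bounds

The constant function $1$ has norm at most $\sqrt\pi$ in $\mathcal H$, because $h_L(0)\ge1/\pi$. It already forces both terms in the width of plain networks.

**Theorem 4.** *Let $\rho_X$ be uniform on the standard basis of $\mathbb R^d$.*

*(a) For plain features and $d\ge CM$, with probability at least $0.9$ every $\theta\in\mathbb R^M$ satisfies $|f_\theta-1|\ge1/(12\sqrt M)$ on at least half of the inputs.*

*(b) For every input $x$, we have $\mathbb E|\phi_L(x)|\le e^{-cL/M}$.*

*(c) For normalized features, let $d\ge4$ be even and $\lambda=(1-h_L(0))/d\asymp1/(L^2d)$. If $M\ge CL\log^3(2M)$, then*
$$\mathbb E\big\|(\mathcal L+\lambda I)^{-1/2}(\mathcal L_M-\mathcal L)(\mathcal L+\lambda I)^{-1/2}\big\|^2\gtrsim\frac1{LM\lambda}.$$

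*(d) If $L\le\sqrt n$ and the noise is standard Gaussian, then for some $d$ every estimator has expected excess risk at least $c/(L\sqrt n)$ for some $f_*$ with $\|f_*\|_{\mathcal H}\le1$.*

Parts (a) and (b), applied to the absolute loss and a constant target, show that Corollary 2 is optimal up to logarithms when $\epsilon\le cGR$. Part (a) also shows that every way of training the output layer of a plain network has excess risk at least $c/M$. Part (c) shows that the term $1/(\varepsilon^2L\lambda)$ in Theorem 3 is sharp in the range $\lambda\lesssim L^{-2}$, where it dominates.

### 3.4 Sketch of the proof

We pass from the infinite network to the finite one by replacing one layer at a time. To first order, each replacement adds an average of $M$ conditionally independent random matrices. These matrices are not positive semidefinite, so the usual argument for random features does not apply.

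We show instead that they can be assembled from functions of small norm in the RKHS of the remaining layers. Two effects make these norms small. At layer $\ell$, the inputs have contracted to a set of diameter $O(1/\ell)$. With $m$ layers remaining, the nonconstant part of the kernel has mass $O(1/m^2)$. Since $\ell+m=L+1$, one of the two always gives a factor $L^{-2}$. Up to logarithms, every layer after the first then contributes $1/(L^2M\lambda)$ to the relative variance, and the first contributes at most $1/(LM\lambda)$. Matrix martingale concentration gives the result for normalized features.

The length of the plain features has a fluctuation of size $\sqrt{L/M}$ that is common to all inputs. Its dependence on the input is only of size $1/\sqrt M$, because $\sum_\ell\ell^{-2}$ converges. These two fluctuations produce the two terms in $L+1/\lambda$.

## 4 Conclusions

We have determined the joint dependence on depth and accuracy of the width that a fully connected ReLU network needs to approximate its limiting function space. Normalization reduces the width needed for minimax learning by at least a factor of the depth, up to logarithms.

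Our results concern training of the output layer only, and the logarithmic factors are not optimized. For normalized features, the matching lower bound concerns spectral approximation. Whether some other estimator can learn optimally from deep normalized features at a much smaller width remains open, as does the extension to convolutional networks.

## References

1. H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.
2. F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR, 2017.
3. A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
4. S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.
5. L. Carratino, A. Rudi, L. Rosasco. Learning with SGD and random features. NeurIPS, 2018.
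6. L. Chen, S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. ICLR, 2021.
7. Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.
8. A. Daniely. SGD learns the conjugate kernel class of the network. NIPS, 2017.
9. A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016. arXiv:1602.05897.
10. A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Annals of Statistics, 2016.
11. Z. Fan, Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. NeurIPS, 2020.
12. P. Flajolet, A. Odlyzko. Singularity analysis of generating functions. SIAM Journal on Discrete Mathematics, 1990.
13. I. Han, H. Avron, N. Shoham, C. Kim, J. Shin. Random features for the neural tangent kernel. arXiv:2104.01351, 2021.
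14. B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
15. P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). FSTTCS, 2017.
16. J. Milnor. *Dynamics in One Complex Variable*. Princeton University Press, 2006.
17. Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
18. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
19. A. Rudi, L. Rosasco. Generalization properties of learning with random features. NIPS, 2017.
20. J. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.
21. J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764, 2026.

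## A Appendix

### A.1 Preliminary definitions

We have $\kappa'(r)=1/2+\arcsin(r)/\pi$. The Taylor coefficients of $\kappa$ are nonnegative, sum to one and are $O((k+1)^{-5/2})$. The first two are $1/\pi$ and $1/2$. In particular,
$$1-\kappa(r)\ge(1-r)/2,\qquad r\in[-1,1].\tag{2}$$
We write $[\zeta^k]F$ for the $k$-th Taylor coefficient of $F$.

Let $g(r)=\sum_kg_kr^k$ have nonnegative summable coefficients. The RKHS norm of the kernel $g(\langle z,z'\rangle)$ on a unit sphere is
$$\|f\|_g^2=\min\Big\{\sum_k\|F_k\|^2/g_k:\ f(z)=\sum_k\langle F_k,z^{\otimes k}\rangle\Big\},$$
where the $F_k$ are symmetric tensors with the Euclidean norm. We write $\|f\|_{(s)}$ when $g_k=(k+1)^{-s}$.

Fix a unit vector $z_0$, and put $r=\langle z,z_0\rangle$ and $z_\perp=z-rz_0$. Grouping the entries of $F_k$ by the number of indices orthogonal to $z_0$ gives
$$\langle F_k,z^{\otimes k}\rangle=\sum_{i=0}^kr^{k-i}\langle F_{k,i},z_\perp^{\otimes i}\rangle,\qquad\|F_k\|^2=\sum_{i=0}^k\|F_{k,i}\|^2\Big/\binom ki.\tag{3}$$
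We call $f$ *flat at $z_0$* if $f(z)=O(|z-z_0|^2)$ as $z\to z_0$.

Let $w$ be a standard Gaussian vector and let $\xi=\xi(w)$ be square integrable. The function $z\mapsto\mathbb E[\xi\,\psi(\langle w,z\rangle)]$ has norm at most $\|\xi\|_{L^2}$ in the RKHS of $\mathbb E[\psi(\langle w,z\rangle)\psi(\langle w,z'\rangle)]$. For $\psi(t)=t_+^2$, this kernel has derivative $2\kappa$ as a function of $\langle z,z'\rangle$, so its coefficients are $O((k+1)^{-7/2})$. Hence
$$\big\|\mathbb E[\xi\,(\pm\langle w,\cdot\rangle)_+]\big\|_\kappa,\quad\big\|\mathbb E[\xi\,\langle w,\cdot\rangle_+^2]\big\|_{(7/2)},\quad\big\|\mathbb E[\xi\,\langle w,\cdot\rangle]\big\|_{(7/2)}\ \lesssim\ \|\xi\|_{L^2}.\tag{4}$$
Moreover, $\|f\|_{(5/2)}\lesssim\min(\|f\|_\kappa,\|f\|_{(7/2)})$.

We use the matrix Freedman inequality [20] in the following form. Let $(S_j)$ be a martingale of symmetric $N\times N$ matrices with $S_0=0$. Suppose its increments have norm at most $U$, and the sum of their conditional second moments has norm at most $V$. Then
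$$\mathbb P\Big(\max_j\|S_j\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{V+Ut/3}\Big).\tag{5}$$

### A.2 Error decomposition

Fix inputs $x_1,\dots,x_N$, and set
$$\tau^2=C_0\log(2NM/\delta),\qquad\eta=\tau/\sqrt M.$$
In Lemmas 3–6 we assume $M\ge CL\tau^6$. There, "with high probability" means outside an event of probability $(2NM)^{O(1)}e^{-\tau^2/2}$. We fix $C_0\ge8$ so large that all these exceptional events together have probability at most $\delta M^{-4}$.

Let $z_a^\ell=\phi_\ell(x_a)/|\phi_\ell(x_a)|$, and define the $N\times N$ matrices
$$r^\ell=\big(\langle z_a^\ell,z_b^\ell\rangle\big)_{a,b},\qquad H^\ell=h_{L-\ell}(r^\ell).$$
Then $K=H^0$ is the limiting kernel matrix and $\bar K=H^L$ is the kernel matrix of the normalized features. Thus
$$\bar K-K=\sum_{\ell=1}^L(H^\ell-H^{\ell-1}).$$

To study the $\ell$-th term, condition on $W_1,\dots,W_{\ell-1}$ and suppose that no $\phi_{\ell-1}(x_a)$ vanishes. Write
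$$m=L-\ell+1,\quad z_a=z_a^{\ell-1},\quad r=r^{\ell-1},\quad c_{ab}=\kappa(r_{ab}),\quad A=h_{m-1}'\circ\kappa.$$
For a standard Gaussian $w$, let $u_a=\sqrt2\langle w,z_a\rangle_+$ and
$$X_{ab}(w)=\tfrac12A(r_{ab})\big[(1-c_{ab})(u_a^2+u_b^2)-(u_a-u_b)^2\big].$$
This matrix has mean zero. We truncate it to the event
$$\Omega=\big\{w:\ |\langle w,z_a\rangle|\le\tau\ \text{ and }\ |\langle w,z_a-z_b\rangle|\le\tau|z_a-z_b|\ \text{ for all }a,b\big\},$$
whose complement has probability at most $M^{-4}$. With $w_1,\dots,w_M$ the rows of $W_\ell$, put
$$Y=X\mathbf 1_\Omega,\qquad Z^\ell=\frac1M\sum_{j=1}^M\big(Y(w_j)-\mathbb EY\big).$$

### A.3 Lemmas

The first two lemmas are deterministic. They describe the RKHS of $h_m$ uniformly in $m$, in terms of the weights
$$\omega_m(k)=\frac{m}{\sqrt{k+1}\,(m^2+k)^2},\qquad\sum_{k\ge0}\omega_m(k)\asymp m^{-2}.$$

**Lemma 1.** *We have $1-h_m(0)\asymp(m+1)^{-2}$ for all $m\ge0$. For $m\ge2$, $k\ge0$ and $A=h_{m-1}'\circ\kappa$,*
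$$[\zeta^k]h_m\gtrsim\omega_m(k),\qquad[\zeta^k]A\lesssim(k+1)\,\omega_m(k),$$
$$\big|[\zeta^k](1-\zeta)A\big|+\big|[\zeta^k](1-\kappa)A\big|\lesssim\omega_m(k).$$

*Proof.* We combine the usual change of variable at a parabolic fixed point [16] with contour integration [12].

*Iteration near 1.* The function $\kappa$ is analytic off the real rays $|\zeta|\ge1$. Integrating $\kappa''(1-s)=(2s-s^2)^{-1/2}/\pi$ twice gives
$$\kappa(1-s)=1-s+s^{3/2}g(s),$$
where $g$ is real analytic near zero and $g(0)>0$. In the coordinate $v=(1-\zeta)^{-1/2}$, the map $\kappa$ becomes
$$\Phi(v)=v\big(1-v^{-1}g(v^{-2})\big)^{-1/2}=v+a+O(1/v),\qquad a=g(0)/2.$$
This Laurent series has real coefficients. Therefore $\Phi'(v)=1+O(|v|^{-2})$ and $\operatorname{Im}\Phi(v)=(1+O(|v|^{-2}))\operatorname{Im}v$.

Let $R_0$ be a large constant, and suppose $\operatorname{Re}v\ge0$ and $|v|\ge R_0$. By induction, the iterates $v_t$ of $v$ under $\Phi$ satisfy $|v_t-v-at|\le at/10$ and $|v_t|\ge(|v|+at)/2$. In particular, $\sum_t|v_t|^{-2}\lesssim1/R_0$. Since $h_t(\zeta)=1-v_t^{-2}$ and $h_t'(\zeta)=(v/v_t)^3\prod_{j<t}\Phi'(v_j)$, we obtain
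$$|v_t|\asymp|v|+t,\quad\operatorname{Re}v_t\asymp\operatorname{Re}v+t,\quad\operatorname{Im}v_t\asymp\operatorname{Im}v,\quad|h_t'(\zeta)|\asymp\Big(\frac{|v|}{|v|+t}\Big)^3.\tag{6}$$

The orbit of a fixed $r_0\in[0,1)$ increases to $1$ and eventually enters this region. Thus $1-h_t(r_0)\asymp(t+1)^{-2}$ and $h_t'(r_0)\asymp(t+1)^{-3}$, with constants depending only on $r_0$. This proves the first claim. By positivity of the coefficients and Cauchy's estimate, $h_{m-1}'$ and $h_{m-1}''$ are $O(m^{-3})$ on each fixed disc of radius less than one.

*A crude lower bound.* All factors in $h_m'=\kappa'\cdot(\kappa'\circ\kappa)\cdot(h_{m-2}'\circ h_2)$ have nonnegative coefficients. Those of $\kappa'$ are of order $(k+1)^{-3/2}$ for $k=0$ and odd $k$. The first two coefficients of $\kappa'\circ\kappa$ are positive, and the constant term of the last factor is at least $cm^{-3}$. Together with $h_m(0)\ge1/\pi$, this gives
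$$[\zeta^k]h_m\gtrsim m^{-3}(k+1)^{-5/2}.\tag{7}$$

*Contour integration.* On the closed unit disc, $|\kappa|<1$ except at $1$. Hence there are constants $s_0\in(0,R_0^{-2})$ and $r_0<1$ with the following property. On the disc of radius $1+s_0$, slit along the two real rays, we have $|\kappa(\zeta)|\le r_0$ whenever $|1-\zeta|\ge R_0^{-2}$. The rest of the slit disc is covered by (6). So $h_m$ and $A$ are analytic on the slit disc and continuous up to its boundary.

Let $F$ be one of $h_m-h_m(0)$, $(1-\zeta)A$ and $(1-\kappa)A$. Where $|1-\zeta|\ge s_0$, both $h_m'$ and $A$ are $O(m^{-3})$. Thus $F=O(m^{-3})$ on the outer circle. At $\zeta=-1-s$ on the left slit, the identity $\kappa(\zeta)=\zeta+\kappa(-\zeta)$ gives $\operatorname{Im}\kappa=O(s^{3/2})$, so $\operatorname{Im}F=O(m^{-3}s^{3/2})$. Cauchy's formula now yields
$$[\zeta^k]F=\frac1\pi\int_0^{s_0}\frac{\operatorname{Im}F(1+s+i0)}{(1+s)^{k+1}}\,ds+O\big(m^{-3}(k+1)^{-5/2}\big).\tag{8}$$

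On the upper side of the right slit, $v=is^{-1/2}$. Put
$$\chi(s)=\frac{m\,s^{-1/2}}{(m^2+1/s)^2}\asymp\frac{m|v|}{(m+|v|)^4}.$$
Splitting the integral at $s=s_0/(k+1)$ shows that $\int_0^{s_0}\chi(s)(1+s)^{-k-1}ds\asymp\omega_m(k)$. By (6),
$$\operatorname{Im}h_m=2\operatorname{Re}v_m\operatorname{Im}v_m/|v_m|^4\asymp\chi(s).$$
By (7), the error in (8) is at most a constant times $[\zeta^k]h_m$. This proves the lower bound for $k\ge1$, and $k=0$ is immediate.

Next, (6) gives $|A|\lesssim|v|^3/(m+|v|)^3$. If $|v|\ge m$, then also
$$A=\prod_{t=1}^{m-1}\kappa'(h_t)=\prod_{t=1}^{m-1}\big(1+O(1/|v_t|)\big)=1+O(m/|v|).$$
These bounds imply $s|\operatorname{Im}A|+s^{3/2}|A|\lesssim\chi(s)$. Since $1-\zeta=-s$ and $1-\kappa=-s+O(s^{3/2})$, the other two choices of $F$ satisfy $|\operatorname{Im}F|\lesssim\chi(s)$. Their coefficient bounds follow from (8), whose error term is $O(\omega_m(k))$.

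Finally, the coefficients $d_j$ of $(1-\zeta)A$ sum to zero, so $[\zeta^k]A=\sum_{j\le k}d_j=-\sum_{j>k}d_j$. Use the first sum for $k\le m^2$ and the second otherwise. ∎

We now split $A$ by degree. For $J\in\{1,2,4,\dots\}$, let $\psi_J$ be the piecewise linear hat function that equals one at $J$ and vanishes outside $(J/2,2J)$. Set
$$A_J(\zeta)=\sum_k\psi_J(k+1)\,([\zeta^k]A)\,\zeta^k,\qquad p_J=J\omega_m(J)\asymp\frac{m\sqrt J}{(m^2+J)^2}.$$
Then $A=\sum_JA_J$ uniformly on $[-1,1]$. Summing geometric series on each side of $J=m^2$ gives
$$\sum_{J\le\ell^2}\frac{\sqrt{Jp_J}}{\ell}+\sum_{J>\ell^2}\sqrt{p_J}\lesssim\frac1{\ell+m},\qquad\sum_JJ^{1/4}\sqrt{p_J}\lesssim\frac1{\sqrt m}.\tag{9}$$

**Lemma 2.** *Let $m\ge2$, and regard $A_J$ as the function $z\mapsto A_J(\langle z,z_0\rangle)$. Then:*

1. *$\|A_J\|_{h_m}\lesssim J\sqrt{p_J}$.*
2. *If $f(z_0)=0$, then $\|A_Jf\|_{h_m}\lesssim\sqrt{Jp_J}\,\|f\|_{(5/2)}$.*
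3. *If $f$ is flat at $z_0$, then $\|A_Jf\|_{h_m}\lesssim\sqrt{p_J}\,\min\big(J^{1/4}\|f\|_{(5/2)},\|f\|_{(7/2)}\big)$.*

*Proof.* Let $a=A_J/(Jp_J)$. By Lemma 1, its coefficients satisfy $|a_j|\lesssim1/J$ and $|a_j-a_{j-1}|\lesssim1/J^2$. They vanish unless $J/2<j+1<2J$.

For an expansion $g=\sum_\nu\langle G_\nu,z^{\otimes\nu}\rangle$ supported on $\nu+1>J/2$, define
$$[g]^2=J^{-3/2}\sum_\nu(\nu+1)^{5/2}\|G_\nu\|^2.$$
The sequence $(\nu+1)^{5/2}\omega_m(\nu)$ is nondecreasing, so Lemma 1 gives $\|g\|_{h_m}\lesssim[g]/\sqrt{p_J}$. Thus
$$\|A_Jf\|_{h_m}\lesssim J\sqrt{p_J}\,[af].\tag{10}$$
If all degrees in $g$ are $O(J)$, then $[g]\lesssim J\max_\nu\|G_\nu\|$. In particular $[a]\lesssim1$, which proves claim 1. By (3), also $[a\langle q,z_\perp\rangle]\lesssim J^{-1/2}|q|$ for every vector $q$.

Expand $f=\sum_kf_k$, with $f_k=\langle F_k,z^{\otimes k}\rangle$, so as to attain the norm under consideration. By (3), $|F_{k,0}|\le\|F_k\|$ and $|F_{k,1}|\le\sqrt k\|F_k\|$. If $f(z_0)=0$, then $\sum_kF_{k,0}=0$. If $f$ is flat, then also $\sum_kF_{k,1}=0$. This follows by differentiating along great circles, which can be done termwise because $\sum_k\sqrt k\|F_k\|<\infty$.

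We may therefore subtract $F_{k,0}$ from each $f_k$ in claim 2, and $F_{k,0}+\langle F_{k,1},z_\perp\rangle$ in claim 3, without changing $f$.

*Degrees $1\le k\le J$.* By (3), multiplying the $i$-th component of $f_k$ by $r^j$ multiplies its squared tensor norm by
$$\binom ki\Big/\binom{k+j}i\le\Big(\frac k{k+j}\Big)^i.$$
Hence the components with $i\ge i_0$ together contribute at most $C(k/J)^{i_0/2}\|F_k\|$ to $[af]$, for $i_0=1,2$. The bound on the differences of $a_j$ gives
$$[a\,(r^k-1)F_{k,0}]\lesssim\frac kJ\|F_k\|,\qquad[a\,(r^{k-1}-1)\langle F_{k,1},z_\perp\rangle]\lesssim\Big(\frac kJ\Big)^{3/2}\|F_k\|.$$
By Cauchy–Schwarz, the total contribution in claim 2 is at most a constant times
$$\sum_{k\le J}\sqrt{k/J}\,\|F_k\|\lesssim J^{-1/2}\|f\|_{(5/2)}.$$
In claim 3 it is at most a constant times $\sum_{k\le J}(k/J)\|F_k\|$. This is $O(J^{-3/4}\|f\|_{(5/2)})$ or $O(J^{-1}\|f\|_{(7/2)})$, according to the expansion chosen.

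*Degrees $k>J$.* Let $E^2=\sum_{k>J}k^{5/2}\|F_k\|^2$. Multiplication by $r^j$ does not increase tensor norms, and here it at most triples the degree. Since $\sum_j|a_j|\lesssim1$, we get $[a\sum_{k>J}f_k]\lesssim J^{-3/4}E$. The subtracted terms obey the same bound, because
$$\sum_{k>J}|F_{k,0}|\lesssim J^{-3/4}E,\qquad\sum_{k>J}|F_{k,1}|\lesssim J^{-1/4}E.$$
For the two expansions, $E\le\|f\|_{(5/2)}$ and $E\le J^{-1/2}\|f\|_{(7/2)}$ respectively. Claims 2 and 3 follow from (10). ∎

The next two lemmas control the decomposition of Section A.2 entry by entry.

**Lemma 3.** *We have $|Y_{ab}|\lesssim\tau^2(1-H_{ab}^{\ell-1})$. With high conditional probability, no $\phi_\ell(x_a)$ vanishes and, for all $a,b$,*
$$|H_{ab}^\ell-H_{ab}^{\ell-1}-Z_{ab}^\ell|\lesssim\eta^2(1-H_{ab}^{\ell-1}).$$

*Proof.* Write $h=h_{m-1}$ and $c=c_{ab}\in[0,1]$, so that $H_{ab}^{\ell-1}=h(c)$. If $c=1$, both sides of both inequalities vanish. Otherwise, since $h(1)=1$ and $h$ has nonnegative coefficients, Taylor's formula gives
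$$(1-c)h'(c)\le1-h(c),\qquad(1-c)^2\sup_{0\le t\le(1+c)/2}h''(t)\le8(1-h(c)).\tag{11}$$
Also $|u_a-u_b|\le\sqrt2|\langle w,z_a-z_b\rangle|$, and $|z_a-z_b|^2\le4(1-c)$ by (2). These facts give the bound on $Y_{ab}$, as well as $\|X_{ab}\|_{L^4}\lesssim1-h(c)$. In particular,
$$|\mathbb EY_{ab}|=|\mathbb E[X_{ab}\mathbf 1_{\Omega^c}]|\lesssim(1-h(c))/M.$$

Write the averages of $u_a^2$ and $(u_a-u_b)^2$ over the $M$ rows as $1+\alpha_a$ and $2(1-c)(1+\beta)$. By Bernstein's inequality for subexponential variables, with high probability
$$|\alpha_a|,\ |\beta|\lesssim\eta,\qquad|\alpha_a-\alpha_b|\lesssim\eta\sqrt{1-c}.\tag{12}$$
Then $|\phi_\ell(x_a)|^2=(1+\alpha_a)|\phi_{\ell-1}(x_a)|^2>0$, and
$$1-r_{ab}^\ell=\frac{2(1-c)(1+\beta)-(\sqrt{1+\alpha_a}-\sqrt{1+\alpha_b})^2}{2\sqrt{(1+\alpha_a)(1+\alpha_b)}}=(1-c)\Big(1+\beta-\frac{\alpha_a+\alpha_b}2+O(\eta^2)\Big).$$
Expand $h(r_{ab}^\ell)$ around $c$. The linear term $h'(c)(1-c)\big((\alpha_a+\alpha_b)/2-\beta\big)$ equals $M^{-1}\sum_jX_{ab}(w_j)$. By (11), the rest is $O(\eta^2(1-h(c)))$. Finally, with high probability all rows lie in $\Omega$. ∎

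**Lemma 4.** *With high probability, no feature vector vanishes and, for all $0\le\ell\le L$ and all $a,b$,*
$$1-H_{ab}^\ell\lesssim\frac1{L^2},\qquad1-r_{ab}^\ell\lesssim\frac1{(\ell+1)^2},\qquad|r_{ab}^\ell-h_\ell(r_{ab}^0)|\lesssim\frac{\tau^3\sqrt{L/M}}{(\ell+1)^2}.\tag{13}$$
*Let $Z$ be the sum of the $Z^\ell$ over those $\ell$ for which these properties hold at all earlier layers. Then $\mathbb EZ=0$ and*
$$\|\bar K_{ab}-K_{ab}-Z_{ab}\|_{L^2}\lesssim\tau^2/(LM).\tag{14}$$

*Proof.* By Lemma 1, $1-K_{ab}\le1-h_{L-1}(0)\le C_1/L^2$. Stop at the first layer where a feature vanishes or some $1-H_{ab}^\ell$ exceeds $2C_1/L^2$. Reveal the rows of the weight matrices one at a time. The stopped sum of the $Z_{ab}^\ell$ is then a martingale with at most $LM$ increments, each $O(\tau^2/(ML^2))$.

By the maximal Azuma inequality, with high probability all its partial sums are $O(\tau^3\sqrt{L/M}/L^2)$. The remainders in Lemma 3 total $O(\tau^2/(LM))$, which is smaller. Thus, up to and including the stopping layer,
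$$|H_{ab}^\ell-K_{ab}|\lesssim\tau^3\sqrt{L/M}/L^2.$$
Since $M\ge CL\tau^6$, this is below $C_1/L^2$, so stopping does not occur. This proves the first bound in (13), and the other two for $\ell=L$. Applying the same argument to the first $\ell$ layers proves them for every $\ell$.

Whether $Z^\ell$ is included in $Z$ depends only on earlier layers, so $\mathbb EZ=0$. The variable in (14) is $O(\tau^2/(LM))$ outside an event of probability $M^{-4}$, and it is always $O(\tau^2)$. ∎

We come to the central estimate. Let $K_\lambda=K+\lambda NI$ and $\Gamma=K_\lambda^{-1/2}$. For a symmetric matrix $S$ depending on $w$, define the norm
$$\|S\|_*=\sqrt\lambda\,\big\|\mathbb E(\Gamma S\Gamma)^2\big\|^{1/2}.$$
By Jensen's inequality, $\|\mathbb ES\|_*\le\|S\|_*$.

**Lemma 5.** *Suppose that $\lambda\ge M^{-2}$, that (13) holds at layer $\ell-1$, and that $H^{\ell-1}\preceq2K_\lambda$. Then $\|Y\|_*\lesssim\tau^2/L$ if $\ell\ge2$, and $\|Y\|_*\lesssim\tau^2/\sqrt L$ if $\ell=1$.*

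*Proof.* Since $H^{\ell-1}=h_m(r)$, the reproducing property gives, for all $q\in\mathbb R^N$,
$$\Big(\sum_aq_af(z_a)\Big)^2\le2\|f\|_{h_m}^2\,q^\top K_\lambda q.\tag{15}$$
We use this through two rules.

*Rule 1.* Suppose $S=g(r)$ with $\|g(\langle\cdot,z_b\rangle)\|_{h_m}\le\beta$ for all $b$, and $D$ is a random diagonal matrix with $\|D\|\le t$. Then $\|DS+SD\|_*\lesssim t\beta$.

Indeed, by (15) each column of $\Gamma S$ has squared length at most $2\beta^2$. Hence $\|\Gamma S\|\le\beta\sqrt{2N}$, while $\|\Gamma\|\le(\lambda N)^{-1/2}$.

*Rule 2.* Let $S$ be random and symmetric. Suppose that for every $b$ and every $\xi$ with $\|\xi\|_{L^2}\le1$, there is $f$ with
$$\|f\|_{h_m}\le\beta,\qquad\max_a|\mathbb E[\xi S_{ab}]-f(z_a)|\le\beta\sqrt\lambda.$$
Then $\|S\|_*\lesssim\beta$.

Indeed, (15) and a supremum over $\xi$ give $\mathbb E(\sum_aq_aS_{ab})^2\le6\beta^2q^\top K_\lambda q$. Summing over $b$ yields $\mathbb ES^2\preceq6\beta^2NK_\lambda$. Now use $\Gamma^2\preceq I/(\lambda N)$.

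Put $Q_{ab}=\frac12(u_a-u_b)^2\mathbf 1_\Omega$. We first assume $m\ge2$ and bound the terms of $A(r)\odot Q=\sum_JA_J(r)\odot Q$.

*Step 1: degrees $J\le\ell^2$.* Let $V$ be diagonal with entries $V_a=(u_a-u_1)\mathbf 1_\Omega$. By (13), $\|V\|\lesssim\tau/\ell$. We have
$$A_J(r)\odot Q=\tfrac12\big(V^2A_J(r)+A_J(r)V^2\big)-VA_J(r)V.$$
By Rule 1 and Lemma 2(1), the first term has norm $O(\tau^2J\sqrt{p_J}/\ell^2)$. For the second,
$$\mathbb E[\xi V_aA_J(r_{ab})V_b]=A_J(r_{ab})\big(f(z_a)+\mathbb E[\xi V_b^2]\big),\qquad f(z)=\mathbb E\big[\xi V_b(\sqrt2\langle w,z\rangle_+-u_b)\big].$$
Here $f(z_b)=0$, and $\|f\|_\kappa\lesssim\tau/\ell$ by (4). Rule 2 and Lemma 2(1,2) give
$$\|A_J(r)\odot Q\|_*\lesssim\tau^2\sqrt{p_J}\Big(\frac J{\ell^2}+\frac{\sqrt J}\ell\Big)\lesssim\frac{\tau^2\sqrt{Jp_J}}\ell.$$

*Step 2: degrees $J>\ell^2$, when $\ell\ge2$.* Fix $b$, and write $g=\langle w,z\rangle$ and $s=\langle w,z_b\rangle$. Then
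$$(g_+-s_+)^2=\big(g_+^2-2s_+g+s_+^2\big)-2s_+(-g)_+.$$
Both the left side and $s_+(-g)_+$ lie between $0$ and $(g-s)^2$. Consequently,
$$f_1(z)=\mathbb E\big[\xi\mathbf 1_\Omega(g_+^2-2s_+g+s_+^2)\big]$$
is flat at $z_b$. By (4), $\|f_1\|_{(7/2)}\lesssim\tau$. For the remaining term, keep only small values of $s$ and set
$$f_2(z)=\mathbb E\big[\xi\mathbf 1_\Omega\,\mathbf 1\{s\le\tau^2/\sqrt J\}\,s_+(-g)_+\big].$$
Then $f_2(z_b)=0$ and $\|f_2\|_\kappa\lesssim\tau^2/\sqrt J$. Lemma 2(2,3) gives $\|A_J(f_1-2f_2)\|_{h_m}\lesssim\tau^2\sqrt{p_J}$.

We must bound the omitted part at $z=z_a$. It is nonzero only if some $w\in\Omega$ has $g<0$ and $s>\tau^2/\sqrt J$. This forces $\tau|z_a-z_b|>\tau^2/\sqrt J$, that is, $J(1-r_{ab})>\tau^2/2$. Since $\ell\ge2$, we have $r_{ab}\ge0$, so $A_J(r_{ab})\lesssim Jp_Je^{-J(1-r_{ab})/2}$. On $\Omega$ we also have $s_+(-g)_+\le2\tau^2(1-r_{ab})$. The omitted part is therefore at most
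$$C\tau^2p_J\,J(1-r_{ab})\,e^{-J(1-r_{ab})/2}\lesssim\tau^2p_Je^{-\tau^2/8}\lesssim\tau^2\sqrt{p_J}\sqrt\lambda.$$
Rule 2 yields $\|A_J(r)\odot Q\|_*\lesssim\tau^2\sqrt{p_J}$.

*Step 3: all degrees, when $\ell=1$.* The function $\mathbb E[\xi\mathbf 1_\Omega(g_+-s_+)^2]$ is flat at $z_b$, and its $(5/2)$-norm is $O(\tau)$ by (4). Rule 2 and Lemma 2(3) give $\|A_J(r)\odot Q\|_*\lesssim\tau J^{1/4}\sqrt{p_J}$.

Summing over $J$ with (9), and using $\ell+m=L+1$, shows that $A(r)\odot Q$ satisfies the bound claimed for $Y$. If $m=1$, then $A\equiv1$ and $\ell=L$. In that case the computation of Step 1 applies directly with the norm $\|\cdot\|_\kappa$ and gives $O(\tau^2/L)$.

*Step 4: the normalization term.* Let $S=A(r)\odot(1-\kappa(r))$, and let $D$ be diagonal with entries $(u_a^2-u_1^2)\mathbf 1_\Omega$. Then
$$Y=-A(r)\odot Q+u_1^2\mathbf 1_\Omega\,S+\tfrac12(DS+SD).$$
Because $\mathbb E(u_a-u_b)^2=2(1-c_{ab})$, the matrix $S$ differs from $\mathbb E[A(r)\odot Q]$ only through the truncation. By (11) and (13), the difference has entries $O(L^{-2}M^{-1})$. Rule 2 with $f=0$ and Jensen's inequality give
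$$\|S\|_*\le\|A(r)\odot Q\|_*+C/L.$$
Since $\mathbb Eu_1^4\lesssim1$, the second term of $Y$ has norm $O(\|S\|_*)$.

For the third term, $\|D\|\lesssim\tau^2/\ell$. By Lemma 1, the function $((1-\kappa)A)(\langle\cdot,z_b\rangle)$ has squared $h_m$-norm at most $C\sum_k\omega_m(k)\lesssim m^{-2}$. The same bound is immediate for $m=1$. Rule 1 bounds the third term by $C\tau^2/(\ell m)\le C\tau^2/L$. ∎

**Lemma 6.** *Let $K_M$ be the kernel matrix of the plain or the normalized features. If $M\ge C\varepsilon^{-2}\mathsf M(\lambda)\tau^6$, then with probability at least $1-\delta$*
$$\|\Gamma(K_M-K)\Gamma\|\le\varepsilon,\qquad\max_a|\phi(x_a)|^2\le2.$$

*Proof.* The assumption implies $\lambda\ge M^{-2}$. We begin with normalized features. Stop the martingale $\sum_\ell\Gamma Z^\ell\Gamma$ at the first layer where a feature vanishes, (13) fails, or $H^\ell\not\preceq2K_\lambda$.

For any matrix $S$ we have $\|\Gamma S\Gamma\|\le\max_{a,b}|S_{ab}|/\lambda$. Revealing one row at a time, Lemmas 3 and 5 allow us to apply (5) with
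$$U\lesssim\frac{\tau^2}{L^2M\lambda},\qquad V\lesssim\frac{\tau^4}{M\lambda}\Big(\frac1L+\frac{L-1}{L^2}\Big)\lesssim\frac{\tau^4}{LM\lambda}.$$
Adding the remainders of Lemma 3, we find that with high probability
$$\|\Gamma(H^\ell-K)\Gamma\|\lesssim\frac{\tau^3}{\sqrt{LM\lambda}}+\frac{\tau^4}{LM\lambda}$$
up to and including the stopping layer. For $C$ large this is at most $\varepsilon\le1$, which implies $H^\ell\preceq2K_\lambda$. Together with Lemma 4, this rules out stopping and proves the claim for $\bar K$.

For plain features, let $\alpha_a^\ell$ be the variables in (12) at layer $\ell$. Then $|\phi_L(x_a)|^2=\prod_\ell(1+\alpha_a^\ell)$. By (12) and (13),
$$\log|\phi_L(x_1)|^2=\sum_\ell\alpha_1^\ell+O(L\eta^2),\qquad\log\frac{|\phi_L(x_a)|^2}{|\phi_L(x_1)|^2}=\sum_\ell(\alpha_a^\ell-\alpha_1^\ell)+O\Big(\eta^2\sum_\ell\frac1\ell\Big).$$
Stop both sums when (13) fails. They are then martingales, and the increment from one row of layer $\ell$ has conditional subexponential norm $O(1/M)$ and $O(1/(\ell M))$, respectively. By Bernstein's inequality for martingales, with high probability the sums are $O(\sqrt L\eta)$ and $O(\eta)$. The error terms are of no larger order, since $\sqrt L\eta\le1$.

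Hence $|\phi_L(x_a)|^2\le2$ for all $a$, and
$$K_M=\nu\,(I+D)\bar K(I+D),\qquad|\nu-1|\lesssim\sqrt L\eta,\qquad\|D\|\lesssim\eta,$$
with $\nu$ a scalar and $D$ diagonal. The first part gives $\|\bar K^{1/2}\Gamma\|\le\sqrt2$. Since $\|\bar K\|\le N$, we also have $\|\bar K^{1/2}D\Gamma\|\lesssim\eta/\sqrt\lambda$. Therefore
$$\|\Gamma(K_M-\bar K)\Gamma\|\lesssim\eta\big(\sqrt L+1/\sqrt\lambda\big),$$
which is at most $\varepsilon/2$ for $C$ large. Apply the first part with $\varepsilon/2$ to conclude. ∎

The last lemma is a standard bias and variance bound for averaged stochastic gradients, in the style of [10, 15]. We prove it for completeness. Define $\mathcal N_M(\lambda)=\operatorname{Tr}(\mathcal L_M(\mathcal L_M+\lambda I)^{-1})$ and
$$\mathcal A_M(f)=\min_\theta\big\{\|f_\theta-f\|_\rho^2+\lambda|\theta|^2\big\}=\lambda\langle f,(\mathcal L_M+\lambda I)^{-1}f\rangle_\rho.\tag{16}$$

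**Lemma 7.** *Fix a feature map with $|\phi|^2\le2$. Under Assumption 1, for $\gamma\le1/2$ and $\lambda=1/(\gamma T)$,*
$$\mathbb E\|\widehat f-f_*\|_\rho^2\le4\mathcal A_M(f_*)+4\sigma^2\mathcal N_M(\lambda)/n.$$

*Proof.* By linearity $\theta_t=\theta_t'+\theta_t''$, where the two sequences run (1) with labels $f_*(x_i)$ and $y_i-f_*(x_i)$. The second is centered given the inputs, so their contributions to the risk add.

Fix $\theta$. Let $e_i=f_{\theta_t'}(x_i)-f_*(x_i)$ and $\bar e_i=f_\theta(x_i)-f_*(x_i)$. Expanding the square and using $\gamma|\phi|^2\le1$ gives
$$|\theta_{t+1}'-\theta|^2-|\theta_t'-\theta|^2\le-\frac\gamma B\sum_i(e_i^2-2e_i\bar e_i)\le-\frac\gamma B\sum_i\big(e_i^2/2-2\bar e_i^2\big),$$
where $i$ runs over batch $t$. Take expectations, sum over $t$ and use convexity. The first contribution is at most $2\lambda|\theta|^2+4\|f_\theta-f_*\|_\rho^2$, and we minimize over $\theta$.

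Let $\Sigma=\mathbb E[\phi(x)\phi(x)^\top]$, and let $\widehat\Sigma$ be its average over a batch. We have $(I-\gamma\widehat\Sigma)^2\preceq I-\gamma\widehat\Sigma$, and the noise added in one step has covariance at most $\gamma^2\sigma^2\Sigma/B$. By induction, $\mathbb E[\theta_t''\theta_t''^\top]\preceq(\gamma\sigma^2/B)I$. Moreover, the conditional mean of $\theta_{t+j}''$ given $\theta_t''$ is $(I-\gamma\Sigma)^j\theta_t''$. The second contribution is thus at most
$$\frac{2\gamma\sigma^2}{BT}\sum_{j=0}^{T-1}\operatorname{Tr}\big(\Sigma(I-\gamma\Sigma)^j\big)=\frac{2\sigma^2}n\operatorname{Tr}\big(I-(I-\gamma\Sigma)^T\big)\le\frac{4\sigma^2}n\mathcal N_M(\lambda).$$
The last step uses $1-(1-\gamma s)^T\le2s/(s+\lambda)$ and the fact that $\Sigma$ and $\mathcal L_M$ have the same nonzero eigenvalues. ∎

### A.4 Proofs of Theorems

**Proof of Theorem 3.** Draw $N=1+\lceil2/(\varepsilon\lambda)\rceil$ independent points from $\rho_X$. Let $\mathcal E$ be the event that the conclusion of Lemma 6 holds, and apply that lemma with failure probability $\delta'=c\,\delta^2(\varepsilon\lambda)^4$. Its condition is satisfied, because $\varepsilon\lambda\ge M^{-2}$ and hence $\log(2NM/\delta')\lesssim\log(2M/\delta)$. On $\mathcal E$ none of the points is clipped, so the argument also covers clipped features.

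Let $k_\pm=\varepsilon k\pm(k_M-k)$, with integral operators $\mathcal L_\pm$. Write $\mathbb E_x$ for the expectation over the points alone, and set
$$e^2=\mathbb E_x\big[\mathbf 1_{\mathcal E^c}\max_\pm k_\pm(x_1,x_2)^2\big].$$
The variable $|\phi_L(x)|^2$ is distributed as a product of $L$ independent averages of $M$ copies of $2g_+^2$. Thus $\mathbb E|\phi_L(x)|^8\le(1+C/M)^L\lesssim1$. By Cauchy–Schwarz, $\mathbb Ee^2\lesssim\sqrt{\delta'}$. Markov's inequality then gives $e\le\varepsilon\lambda$ with probability at least $1-\delta$ over the network. Fix such a network.

For $f\in L^2(\rho_X)$, on $\mathcal E$ we have $|k_\pm(x_a,x_a)|\le2$ and
$$\sum_{a,b}f(x_a)f(x_b)k_\pm(x_a,x_b)+\varepsilon\lambda N\sum_af(x_a)^2\ge0.$$
Multiply by $\mathbf 1_{\mathcal E}$ and take $\mathbb E_x$. The event $\mathcal E$ is invariant under permutations of the points. By Cauchy–Schwarz, removing its indicator from an off-diagonal term costs at most $e\|f\|_\rho^2$. Dividing by $N(N-1)$ gives
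$$\langle f,\mathcal L_\pm f\rangle_\rho\ge-\Big(e+\frac{2+\varepsilon\lambda N}{N-1}\Big)\|f\|_\rho^2\ge-4\varepsilon\lambda\|f\|_\rho^2.$$
Hence $\pm(\mathcal L_M-\mathcal L)\preceq4\varepsilon(\mathcal L+\lambda I)$. Replace $\varepsilon$ by $\varepsilon/4$. ∎

**Proof of Corollary 2.** On the event of Theorem 3 with $\varepsilon=1/2$, identity (16) gives, for every $f\in\mathcal H$,
$$\mathcal A_M(f)\le2\lambda\langle f,(\mathcal L+\lambda I)^{-1}f\rangle_\rho\le2\lambda\|f\|_{\mathcal H}^2.\tag{17}$$
If $\|f\|_{\mathcal H}\le R$, the minimizer in (16) therefore satisfies $|\theta|\le\sqrt2R$ and $\|f_\theta-f\|_\rho\le\sqrt{2\lambda}R$. Take $\lambda=\epsilon^2/(2G^2R^2)$. The converse follows in the same way from the other operator inequality. ∎

**Proof of Theorem 2.** Apply Theorem 3 with $\varepsilon=1/2$ and $\delta=M^{-2}\le\lambda$. On its event we have (17), and outside it $\mathcal A_M(f_*)\le\|f_*\|_\rho^2\le\|f_*\|_{\mathcal H}^2$. Hence $\mathbb E\mathcal A_M(f_*)\le3\lambda\|f_*\|_{\mathcal H}^2$. By Lemma 7, it remains to show that $\mathbb E\mathcal N_M(\lambda)\lesssim1+\mathcal N(\lambda)$.

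The second moment matrix of the clipped plain features is at most twice that of the normalized features, so it suffices to treat the latter. Since $\mathcal N_M(\lambda)\le1/\lambda$ always, Theorem 3 gives
$$\mathbb E\mathcal N_M(\lambda)\le1+2\mathcal N(\lambda)+2\operatorname{Tr}\big(\Delta(\mathcal L+\lambda I)^{-1}\big),\qquad\Delta=\mathbb E\mathcal L_M-\mathcal L.$$
We have $\operatorname{Tr}\Delta\le0$. By (14) with $N=2$, the kernel of $\Delta$ is uniformly $O(\log(2M)/(LM))=O(\lambda)$. Thus $\|\Delta\|_{\mathrm{HS}}\lesssim\lambda$, and
$$\operatorname{Tr}\big(\Delta(\mathcal L+\lambda I)^{-1}\big)=\frac{\operatorname{Tr}\Delta-\operatorname{Tr}\big(\Delta\mathcal L(\mathcal L+\lambda I)^{-1}\big)}\lambda\lesssim\|\mathcal L(\mathcal L+\lambda I)^{-1}\|_{\mathrm{HS}}\le\sqrt{\mathcal N(\lambda)}.$$
This completes the proof. ∎

**Proof of Theorem 1.** The kernel $k$ is the sum of the constant $h_L(0)$ and a positive semidefinite kernel of trace $1-h_L(0)\lesssim L^{-2}$. Hence $\mathcal N(\lambda)\le1+C/(L^2\lambda)$, and Theorem 2 applies. ∎

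**Proof of Theorem 4.** Write $s=1-h_L(0)\asymp L^{-2}$. On orthonormal inputs, $K=(1-s)\mathbf 1\mathbf 1^\top+sI$.

(a) Condition on $W_2,\dots,W_L$. The columns $g_a$ of $W_1$ are independent standard Gaussian vectors in $\mathbb R^M$. By homogeneity, $\phi_L(x_a)=|g_a|\,\Psi(g_a/|g_a|)$ for a fixed map $\Psi$. The length $|g_a|$ is independent of the direction, and by Stirling's inequality the density of $\log|g_a|$ is at most $\sqrt{M/\pi}$.

Let $t=1/(12\sqrt M)$. Given the direction, the event $|f_\theta(x_a)-1|\le t$ confines $\log|g_a|$ to an interval of length at most $3t$. For each $\theta$, it therefore has probability at most $1/4$. These events are slabs in $\mathbb R^M$, a class of VC dimension $O(M)$. For $d\ge CM$, uniform convergence shows that with probability at least $0.9$ all their empirical frequencies are at most $1/2$. Clipping does not affect the conclusion, since a clipped input has error one.

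(b) Let $S$ be an average of $M$ independent copies of $2g_+^2$. Then $\mathbb E|\phi_L(x)|=(\mathbb E\sqrt S)^L$. By the Paley–Zygmund inequality, $|S-1|\ge c/\sqrt M$ with probability at least $c$. Hence $1-\mathbb E\sqrt S=\frac12\mathbb E(\sqrt S-1)^2\gtrsim1/M$.

(c) Let $e_1,\dots,e_d$ be the coordinate vectors. The vectors $(e_{2i-1}-e_{2i})/\sqrt2$ are orthonormal eigenvectors of $K+\lambda dI$ with eigenvalue $2s$. Apply the operator in the statement to the first of them and project on the others. By symmetry, the expectation to be bounded is at least
$$\frac{(d/2-1)\,\mathbb E[\mathcal D(\bar K)^2]}{16s^2},\qquad\mathcal D(S)=S_{13}-S_{14}-S_{23}+S_{24}.$$
It suffices to prove $\mathbb E[\mathcal D(\bar K)^2]\gtrsim1/(L^3M)$.

Apply Lemma 4 to these four inputs, with $\delta=1/2$. We have $\mathcal D(K)=0$. Since $M\ge CL\tau^6$, the error in (14) is a small multiple of $L^{-3/2}M^{-1/2}$. So it is enough to prove the same lower bound for $\mathcal D(Z)$. By orthogonality of martingale increments, this follows if $\operatorname{Var}\mathcal D(Y)\gtrsim L^{-4}$ at every layer $\ell>L/2$, whenever (13) holds at layer $\ell-1$.

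At such a layer, $h_{\ell-1}(r^0)\succeq(1-h_{\ell-1}(0))I$. The third bound in (13) then gives $r\succeq cL^{-2}I$. The vector $g=(\langle w,z_a\rangle)_{a\le4}$ is Gaussian with covariance $r$. Let
$$\xi=(r^{-1}g)_1(r^{-1}g)_3-(r^{-1})_{13},$$
where $r^{-1}$ is the matrix inverse. Then $\mathbb E\xi=0$ and $\|\xi\|_{L^2}\lesssim L^2$. Among the terms of $\mathcal D(X)$, only $A(r_{13})u_1u_3$ depends on both $g_1$ and $g_3$. Gaussian integration by parts therefore gives
$$\mathbb E[\xi\,\mathcal D(X)]=\mathbb E[\partial_1\partial_3\mathcal D(X)]=A(r_{13})\kappa'(r_{13})=h_m'(r_{13})\ge\kappa'(r_{13})^m.$$
The right side is at least a positive constant, because $m\le\ell$ and $\kappa'(r_{13})\ge\max(1/2,1-C/\ell)$. By Cauchy–Schwarz, $\operatorname{Var}\mathcal D(X)\gtrsim L^{-4}$. Finally, $\|X_{ab}\|_{L^4}\lesssim L^{-2}$ gives $\|\mathcal D(X-Y)\|_{L^2}\lesssim L^{-2}/M$, so the same variance bound holds for $Y$.

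(d) Take $d=\lceil\sqrt{sn}\rceil\asymp\sqrt n/L$. Since $K\succeq sI$, every vector in $\{\pm\sqrt{s/d}\}^d$ is the restriction of a function in the unit ball of $\mathcal H$. Changing one sign changes the law of the sample by Kullback–Leibler divergence $2ns/d^2\le2$. Assouad's lemma gives a minimax risk of at least $cs/d\asymp1/(L\sqrt n)$. ∎
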